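\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\med}{med}

\title{An Optimal Bound for the Worst-Case Attribution Deviations\\ of Robust Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attribution attack changes the explanation of a prediction while leaving the prediction intact. Existing guarantees concern particular attribution methods, and they rely on local linearity, global regularity, or a smoothing step that gives up completeness. We determine, up to absolute constants, the best guarantee that \emph{any} method satisfying linearity, dummy and completeness can derive from local robustness of the prediction. Suppose that a model on $d$ features takes values in $[0,1]$ and is $L$-Lipschitz on an $\ell_p$ ball of small radius $r$, where $2\le p\le\infty$. Under $\ell_p$ perturbations of size $\varepsilon$, the optimal worst-case Euclidean deviation of its attribution is
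\[
\Theta\big(\min\{1,\;L\varepsilon+\sqrt d\,\varepsilon/r\}\big).
\]
The upper bound is attained by a new black-box method that satisfies the axioms exactly. For the lower bound, we show that every such method has a model that is \emph{constant} on the ball, and a perturbation of size $O(r/\sqrt d)$ that moves the attribution of one feature by a constant. The model can be a small ReLU network or a smooth function with controlled curvature. Robust predictions can therefore be given robust attributions, at a loss of exactly order $\sqrt d$ in the radius.
\end{abstract}

\section{Introduction}\label{sec:intro}
Attribution methods divide the output of a model among its input features. Integrated gradients (IG) \cite{sty} and Shapley attributions \cite{sn} are trusted largely because they obey three axioms: they are linear in the model, they give nothing to unused features, and their entries add up to the change in output. Attributions can nevertheless be altered by small perturbations that preserve the prediction \cite{ghorbani,dombrowski}.

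Wang \& Kong \cite{wk23} asked how far an attribution can move under a norm constraint and a label constraint. Their bounds assume that the attribution is locally linear. They use completeness to connect the attribution to the label, and they meet a factor $\sqrt d$ for $\ell_\infty$ attacks, which they seek to reduce. Two questions remain. If a prediction is provably robust near a sample, can it be given a provably robust and complete attribution, with no regularity assumed elsewhere? And could a better method remove the dependence on the dimension?

The answers are yes and no, respectively, and the two bounds match. The contributions are the following.
\begin{itemize}
\item We minimize the worst-case deviation over all linear, complete methods with the dummy property, and find its order in every dimension $d\ge2$, for every attack norm $\ell_p$ with $p\ge2$ and every robustness ball $\ell_q$ (Theorem~\ref{thm:main}). The order is the same with and without the label constraint.
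\item We construct a method that keeps the axioms exactly and converts a local Lipschitz certificate for the prediction into a certificate for the attribution (Theorem~\ref{thm:upper}). Away from the sample, the model only has to be bounded and measurable.
\item We prove that every method satisfying the axioms can be attacked at radius $O(r/\sqrt d)$ inside a ball of radius $r$ on which the model is constant (Theorem~\ref{thm:lower}). This holds for $\ell_2$ as well as $\ell_\infty$, and it needs no continuity, symmetry or path representation of the method.
\end{itemize}

Sec.~\ref{sec:related} fixes notation and reviews earlier work. Sec.~\ref{sec:form} states the problem and its solution. The certificate is proved in Sec.~\ref{sec:upper} and the attack is described in Sec.~\ref{sec:lower}. Sec.~\ref{sec:conclusion} discusses limitations, and Appendix~\ref{app} contains the remaining proofs.

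\section{Preliminaries and related works}\label{sec:related}
Inputs lie in $X=[0,1]^d$ with $d\ge2$, and $B_q(x,r)=\{u\in X:\|u-x\|_q\le r\}$. Models belong to a linear space $\cF$ of bounded Borel functions on $X$. We assume that $\cF$ contains all ReLU networks or all $C^\infty$ functions. A model with values in $[0,1]$ is read as the probability of the class being explained. The median of three numbers is written $\med$. The letters $c,C$ and the notation $O(\cdot),\Theta(\cdot)$ refer to absolute positive constants.

\subsection{Model attribution}
Fix a baseline $a\in X$. An attribution method is a map $g:\cF\times X\to\R^d$. We call it \emph{admissible} if it satisfies three axioms from \cite{sty}:
\begin{itemize}
\item \emph{Linearity:} $g(f,x)$ is linear in $f$.
\item \emph{Dummy:} $g_i(f,x)=0$ for all $x$ if $f$ does not depend on feature $i$.
\item \emph{Completeness:} $\sum_i g_i(f,x)=f(x)-f(a)$.
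\end{itemize}
It is \emph{monotone} if, for every $f$ that is nondecreasing in feature $i$, we have $g_i(f,x)\ge0$ when $x_i\ge a_i$ and $g_i(f,x)\le0$ when $x_i\le a_i$. On smooth models, IG and the other monotone path methods \cite{friedman,sty} are admissible and monotone.

The Shapley value $\Sh(V)\in\R^d$ of a game $V:2^{[d]}\to\R$ lists the expected marginal contributions of the players when they join in uniformly random order. For $u,v\in X$, let $\Sh(f;u,v)$ be the Shapley value of $S\mapsto f(v_S,u_{S^c})$. Its entries sum to $f(v)-f(u)$. The baseline Shapley method $\Sh(f;a,x)$ \cite{sn} is also admissible and monotone.

\subsection{Attribution robustness}
Chen et al.\ \cite{chen} and Ivankay et al.\ \cite{ivankay} train models to have robust attributions. The latter observe that adversarial robustness improves attribution robustness, and leave a theoretical account open. Dombrowski et al.\ \cite{dombrowski} and Wang et al.\ \cite{smoothgeo} relate attacks to curvature.

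Among deterministic guarantees, Wang \& Kong \cite{wk23} assume a locally linear attribution, and Wicker et al.\ \cite{wicker} propagate intervals to bound input gradients. Lin et al.\ \cite{lin} bound the deviation of Shapley attributions by $2\sqrt d\,L\|\delta\|_2$ for globally $L$-Lipschitz models. Myana et al.\ \cite{myana} analyze a reweighted path method under global Lipschitz bounds on the model and its gradient. A second line of work applies randomized smoothing \cite{cohen} to the attribution \cite{levine,wk24,anani}. The closest to our certificate is the uniformly smoothed attribution of Wang \& Kong \cite{wk24}. It needs a bound on the attribution being smoothed, and smoothed IG sums to an average of nearby outputs rather than to the output being explained. We also use smoothing, but apply it to an intermediate point of the path.

On the negative side, Srinivas \& Fleuret \cite{srinivas} and Bilodeau et al.\ \cite{bilodeau} show that complete attributions can fail to reflect the local behavior of a model. Fokkema et al.\ \cite{fokkema} show that continuity is incompatible with providing recourse. These results do not give a rate for the \emph{change} of an attribution under perturbation. Blum et al.\ \cite{blum}, Kumar et al.\ \cite{kumar} and Yang et al.\ \cite{yang} prove that randomized smoothing loses a factor $d^{1/2-1/p}$ against $\ell_p$ attacks. Their bounds concern averages over a noise distribution. Ours follows from the attribution axioms alone, and persists for $p=2$.

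\section{Formulation of the optimal bound for attribution deviations}\label{sec:form}
We keep the norm and label constraints of \cite{wk23}. The assumption on the attribution is replaced by an assumption on the prediction near the sample.

\begin{definition}[Worst-case deviation at a robust prediction]
Fix $p\in[2,\infty]$, $q\in[1,\infty]$, $\varepsilon,r>0$ and $L\ge0$. For a method $g$, let $T(g)$ be the value of
\begin{equation}\label{eq:problem}
\begin{aligned}
\sup_{f,x,\delta}\quad&\|g(f,x+\delta)-g(f,x)\|_2\\
\text{s.t.}\quad&x,\;x+\delta\in X,\qquad\|\delta\|_p\le\varepsilon,\qquad f\in\cF,\qquad 0\le f\le1,\\
&|f(u)-f(v)|\le L\|u-v\|_p\quad\text{for all }u,v\in B_q(x,r).
\end{aligned}
\end{equation}
Let $T^{=}(g)$ be the value under the further constraint $f(x+\delta)=f(x)>1/2$.
\end{definition}

The last constraint preserves both the label and its probability, so the usual label constraint gives a value between $T^=(g)$ and $T(g)$. Put
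\[
\sigma=r\,d^{-1/q},\qquad \Lambda=\frac{d^{1/2-1/p}\,\varepsilon}{\sigma}=d^{\frac12+\frac1q-\frac1p}\,\frac{\varepsilon}{r}.
\]
Thus $\sigma$ is the robustness radius per feature, and H\"older's inequality gives
\begin{equation}\label{eq:balls}
B_\infty(x,\sigma)\subseteq B_q(x,r)\subseteq B_1(x,\sigma d).
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, whenever $\sigma\le1/100$,
\[
c\min\{1,L\varepsilon+\Lambda\}\;\le\;\inf_g T^=(g)\;\le\;\inf_g T(g)\;\le\;20\min\{1,L\varepsilon+\Lambda\},
\]
where the infima range over all admissible methods.
\end{theorem}

Appendix~\ref{app:main} deduces this from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The restriction on $\sigma$ is used only for the lower bound. Some restriction is necessary, since a model that is constant on all of $X$ cannot be attacked.

For $p=q$ we have $\Lambda=\sqrt d\,\varepsilon/r$. Suppose the prediction is constant up to radius $r$ and the tolerated deviation is $\omega<c$. Then the largest attack radius for which an admissible method can give a guarantee over all such models is $\Theta(\omega r/\sqrt d)$.

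All three axioms are needed for the lower bound. The zero method violates only completeness. Splitting $f(x)-f(a)$ equally among all features violates only dummy. Splitting it equally among the features on which $f$ depends violates only linearity. Each of these has $T^=(g)=0$.

\section{A certified upper bound for attribution deviations}\label{sec:upper}
\subsection{A complete attribution with a random waypoint}
We travel from the baseline to the sample through a random point near the sample. The long leg is stable because its endpoint is random, and the short leg is stable because the prediction is robust there.

Let $s=\sigma/2$, and let $W_1,\dots,W_d$ be independent with density $\frac2s\sin^2(\pi w/s)$ on $[0,s]$. Define
\[
Z(x)_j=\med(x_j-W_j,\;a_j,\;x_j+W_j).
\]
That is, feature $j$ moves toward the baseline by $W_j$ and stops if it arrives. The method is
\begin{equation}\label{eq:method}
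g^\star(f,x)=\E\big[\Sh(f;a,Z(x))+\Sh(f;Z(x),x)\big].
\end{equation}
Linearity and dummy hold for each term. The entries sum to $(f(Z)-f(a))+(f(x)-f(Z))$, so $g^\star$ is complete. It is monotone because $Z(x)_j$ lies between $a_j$ and $x_j$.

One draw of $W$ and of two feature orderings costs $2d+1$ model evaluations. For $0\le f\le1$, it gives an unbiased, exactly complete estimate with entries in $[-2,2]$. The mean of $k$ draws therefore has root-mean-square Euclidean error at most $2\sqrt{d/k}$. The certificate below concerns the exact expectation.

\subsection{Upper bound without the label constraint}
The following lemma combines Owen's formula \cite{owen} with the standard level-one estimate of biased Fourier analysis \cite{odonnell}. Its proof is in Appendix~\ref{app:shapley}.

\begin{lemma}\label{lem:shapley}
If the values of a game $V$ lie in an interval of length $R$, then $\|\Sh(V)\|_2\le\pi R/2$.
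\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\sigma>0$, and let $f:X\to[0,1]$ be a Borel function that is $L$-Lipschitz in $\ell_p$ on $B_\infty(x,\sigma)$. Then, for every $\delta$ with $x+\delta\in X$,
\[
\|g^\star(f,x+\delta)-g^\star(f,x)\|_2\le\min\Big\{2\pi,\;\pi L\|\delta\|_p+\frac{2\pi^2\|\delta\|_2}{\sigma}\Big\}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:shapley} gives $\|g^\star(f,\cdot)\|_2\le\pi$, hence the bound $2\pi$. If $\|\delta\|_2>s$, the other bound exceeds $\pi^2>2\pi$. So assume $\|\delta\|_2\le s$. Write $x'=x+\delta$, $Z=Z(x)$ and $Z'=Z(x')$, using the same $W$ for both.

\emph{Short leg.} We have $|Z_j-Z'_j|\le|\delta_j|$. For each $S$, the points $(x_S,Z_{S^c})$ and $(x'_S,Z'_{S^c})$ lie in $B_\infty(x,2s)$, at $\ell_p$ distance at most $\|\delta\|_p$. The two games thus differ by at most $L\|\delta\|_p$ on every $S$. Applying Lemma~\ref{lem:shapley} to their difference gives
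\[
\|\Sh(f;Z,x)-\Sh(f;Z',x')\|_2\le\pi L\|\delta\|_p.
\]

\emph{Long leg.} Let $H(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_{L^2}$ be the Hellinger distance. It is a metric that does not increase under measurable maps, its square is subadditive on product measures, and $\|\mu-\nu\|_1\le2H(\mu,\nu)$.

The square root of the density of $W_j$, extended by zero, has a derivative of $L^2$ norm $\pi/s$. Translating the law of $W_j$ by $t$ therefore moves it by at most $\pi|t|/s$ in $H$. If $x_j,x'_j\ge a_j$, then $Z_j=\max(x_j-W_j,a_j)$ and $Z'_j=\max(x'_j-W_j,a_j)$, so their laws are within $\pi|\delta_j|/s$. The case $x_j,x'_j\le a_j$ is symmetric. In the remaining case the same bound follows from the triangle inequality through the input value $a_j$.

Hence the laws $\mu,\mu'$ of $Z,Z'$ satisfy $H(\mu,\mu')\le\pi\|\delta\|_2/s$. Since $\|\Sh(f;a,z)\|_2\le\pi/2$ for all $z$,
\[
\|\E\Sh(f;a,Z)-\E\Sh(f;a,Z')\|_2\le\frac\pi2\|\mu-\mu'\|_1\le\frac{\pi^2\|\delta\|_2}{s}.
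\]
Adding the two legs proves the theorem.
\end{proof}

If $f$ is $L$-Lipschitz on all of $X$, the short-leg argument applies to baseline Shapley itself and gives the dimension-free bound $\pi L\varepsilon$. The term $\Lambda$ in Theorem~\ref{thm:main} is thus the cost of knowing only that the model is robust \emph{near the sample}.

\subsection{Upper bound based on cosine distance}
The geometric conversion of Wang \& Kong \cite[Corollary 2]{wk23} now applies without local linearity.

\begin{corollary}
Let $f,x,\delta$ be feasible in \eqref{eq:problem}, and put $T_0=\pi L\varepsilon+2\pi^2\Lambda$. If $T_0<\|g^\star(f,x)\|_2$, then the cosine distance between $g^\star(f,x)$ and $g^\star(f,x+\delta)$ is at most $1-\sqrt{1-T_0^2/\|g^\star(f,x)\|_2^2}$.
\end{corollary}

Indeed, by Theorem~\ref{thm:upper} the perturbed attribution lies in the ball of radius $T_0$ about $g^\star(f,x)$. Seen from the origin, this ball has half-angle $\arcsin(T_0/\|g^\star(f,x)\|_2)$.

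\section{Tightness of the bound with the label constraint}\label{sec:lower}
\subsection{An obstruction with two groups of features}
With one feature, completeness forces the attribution to be constant wherever the model is. With two features this is already impossible. For a set $A$ of features, let $\bar u_A$ be the mean of the $u_j$ over $j\in A$.

\begin{lemma}\label{lem:loop}
Let $g$ be admissible, let $A,B$ be disjoint nonempty sets of features, and let $0<w\le1/3$. Consider the square with corners $z_{jk}=3w(j\one_A+k\one_B)$, $j,k\in\{0,1\}$. There are a side $[z,z']$ and a model $f\in\cF$ with $|f|\le1$ such that
\[
\Big|\sum_{i\in A}\big(g_i(f,z')-g_i(f,z)\big)\Big|\ge\frac14,
\]
and $f(u)=0$ whenever $|\bar u_D-\bar z_D|\le w$. Here $D\in\{A,B\}$ is the group held fixed along that side.
\end{lemma}

The proof, in Appendix~\ref{app:loop}, follows an AND function around the square. The lemma explains why a new method was needed in Sec.~\ref{sec:upper}. With baseline $0$, IG and baseline Shapley are \emph{scale invariant}: $g(f\circ U,U^{-1}x)=g(f,x)$ for positive diagonal $U$, whenever both sides are defined.

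\begin{corollary}
Let $g$ be admissible and scale invariant. For every $\varepsilon>0$, there are a sample $x$ and a model with $|f|\le1$ that vanishes on $B_\infty(x,1/3)$, such that changing one feature of $x$ by at most $\varepsilon$ changes $g_1$ by at least $1/4$.
\end{corollary}

To see this, take $A=\{1\}$, $B=\{2\}$ and $w=1/3$, and rescale the feature that varies along the side. The side becomes arbitrarily short, while the slab on which the model vanishes is unchanged.

\subsection{An attack on every admissible method}
Subdividing the side in Lemma~\ref{lem:loop} gives no growth with the dimension. The next theorem supplies the missing factor $\sqrt d$. It uses the largest ball in \eqref{eq:balls} and the most restrictive perturbation norm.

\begin{theorem}\label{thm:lower}
Let $g$ be admissible, $0<\sigma\le1/100$ and $\varepsilon>0$. There are $f\in\cF$ with $|f|\le1$ and $x,x+\delta\in X$ with $\|\delta\|_\infty\le\varepsilon$ such that $f$ vanishes on $B_1(x,\sigma d)\cup B_1(x+\delta,\sigma d)$ and
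\[
\|g(f,x+\delta)-g(f,x)\|_\infty\ge c\min\{1,\sqrt d\,\varepsilon/\sigma\}.
\]
The model can be chosen as follows.
\begin{enumerate}
\item[(i)] If $\cF$ contains the ReLU networks, $f$ can be a ReLU network with $O(d^2)$ units and depth $O(\log d)$.
\item[(ii)] If, in addition, $g$ is monotone, then $O(1)$ units suffice after a layer that clips each input.
\item[(iii)] If $\cF$ contains the $C^\infty$ functions, $f$ can be $C^\infty$, with $\|\nabla f\|_2\le C/\sigma$ and $\|\nabla^2f\|_{\mathrm{op}}\le C/\sigma^2$ everywhere.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:core} and~\ref{app:lower}. Dummy and completeness force some feature to receive an attribution of constant size, relative to a reference point, for a model supported in a slab far from the sample. We move the sample by random steps of size $O(\sigma/\sqrt d)$. At each step we split the model and carry along only the part from which the sample is receding. In high dimension, a step recedes from any given point of the slab with high probability. After averaging over the past, the model therefore shrinks geometrically while remaining zero near the sample. The attribution must be lost along the way, and a constant part of it is lost in a single step.

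Except in part (ii), completeness is used only in the weak form
\begin{equation}\label{eq:weak}
\sum_i\big(g_i(f,x)-g_i(f,z)\big)=f(x)-f(z)\quad\text{if $f$ is constant on each of $B_1(x,\sigma d)$, $B_1(z,\sigma d)$.}
\end{equation}
The attack therefore also applies to averages over baselines, and to averages of an admissible attribution over inputs in $B_q(x,r)$, as in \cite{wk24}. Part (iii) shows that the factor $\sqrt d$ for $\ell_\infty$ attacks persists when the gradient and Hessian have dimension-free bounds.

\section{Conclusion}\label{sec:conclusion}
Among linear, complete methods with the dummy property, the optimal worst-case deviation at a locally robust prediction has order $\min\{1,L\varepsilon+\Lambda\}$. A random waypoint attains it, and the label constraint does not improve it.

The lower bound is a worst-case statement about growth with the dimension. Its constant is very small, and it does not imply that a given trained network is vulnerable. The upper bound has explicit constants in every dimension, but we have not evaluated the method experimentally. Sharp constants, and the best rate when linearity is replaced by a weaker axiom, remain open.

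\begin{thebibliography}{99}\small
\bibitem{anani} A. Anani, T. Lorenz, M. Fritz, B. Schiele. Pixel-level certified explanations via randomized smoothing. arXiv:2506.15499, 2025.
\bibitem{bilodeau} B. Bilodeau, N. Jaques, P. W. Koh, B. Kim. Impossibility theorems for feature attribution. \emph{PNAS}, 2024.
\bibitem{blum} A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{JMLR}, 2020.
\bibitem{chen} J. Chen, X. Wu, V. Rastogi, Y. Liang, S. Jha. Robust attribution regularization. \emph{NeurIPS}, 2019.
\bibitem{cohen} J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem{dombrowski} A.-K. Dombrowski et al. Explanations can be manipulated and geometry is to blame. \emph{NeurIPS}, 2019.
\bibitem{fokkema} H. Fokkema, R. de Heide, T. van Erven. Attribution-based explanations that provide recourse cannot be robust. \emph{JMLR}, 2023.
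\bibitem{friedman} E. J. Friedman. Paths and consistency in additive cost sharing. \emph{Int. J. Game Theory}, 2004.
\bibitem{ghorbani} A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. \emph{AAAI}, 2019.
\bibitem{ivankay} A. Ivankay, I. Girardi, C. Marchiori, P. Frossard. FAR: A general framework for attributional robustness. arXiv:2010.07393, 2020.
\bibitem{kumar} A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. \emph{ICML}, 2020.
\bibitem{levine} A. Levine, S. Singla, S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.
\bibitem{lin} C. Lin, I. Covert, S.-I. Lee. On the robustness of removal-based feature attributions. \emph{NeurIPS}, 2023.
\bibitem{myana} R. S. Myana, S. K. Jha, Y. Wu. Entropy-regularized integrated gradients for stable feature attribution. arXiv:2611.23600, 2026.
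\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{owen} G. Owen. Multilinear extensions of games. \emph{Management Science}, 1972.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{srinivas} S. Srinivas, F. Fleuret. Full-gradient representation for neural network visualization. \emph{NeurIPS}, 2019.
\bibitem{sn} M. Sundararajan, A. Najmi. The many Shapley values for model explanation. \emph{ICML}, 2020.
\bibitem{sty} M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. \emph{ICML}, 2017.
\bibitem{wk23} F. Wang, A. W.-K. Kong. A practical upper bound for the worst-case attribution deviations. \emph{CVPR}, 2023. arXiv:2303.00340.
\bibitem{wk24} F. Wang, A. W.-K. Kong. Certified $\ell_2$ attribution robustness via uniformly smoothed attributions. arXiv:2405.06361, 2024.
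\bibitem{smoothgeo} Z. Wang et al. Smoothed geometry for robust attribution. \emph{NeurIPS}, 2020.
\bibitem{wicker} M. Wicker, J. Heo, L. Costabello, A. Weller. Robust explanation constraints for neural networks. \emph{ICLR}, 2023.
\bibitem{yang} G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. \emph{ICML}, 2020.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:shapley}}\label{app:shapley}
Under $\E_t$, let $S$ contain each player independently with probability $t$. Put $\chi_i=(\one\{i\in S\}-t)/\sqrt{t(1-t)}$. Owen's formula \cite{owen} is the first equality in
\[
\Sh_i(V)=\int_0^1\E_t\big[V(S\cup\{i\})-V(S\setminus\{i\})\big]\,dt=\int_0^1\frac{\E_t[V\chi_i]}{\sqrt{t(1-t)}}\,dt.
\]
The $\chi_i$ are orthonormal and centered, so Bessel's inequality gives $\sum_i(\E_t[V\chi_i])^2\le\operatorname{Var}_t(V)\le R^2/4$. By Minkowski's inequality,
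\[
\|\Sh(V)\|_2\le\frac R2\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\frac{\pi R}2.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:loop}}\label{app:loop}
Fix $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $f_A(u)=\psi(\bar u_A/w)$ and $f_B(u)=\psi(\bar u_B/w)$. For ReLU models, take $\psi$ piecewise linear and $f_\wedge=\min(f_A,f_B)$. For smooth models, take $\psi$ smooth and $f_\wedge=f_Af_B$.

Write $\Gamma(f;z,z')=\sum_{i\in A}(g_i(f,z')-g_i(f,z))$. Dummy gives $\Gamma(f_B;z,z')=0$. Dummy and completeness give $\Gamma(f_A;z_{11},z_{01})=-1$. The increments for $f_\wedge$ around the square sum to zero. Hence, by linearity,
\[
\Gamma(f_\wedge;z_{00},z_{10})+\Gamma(f_\wedge-f_B;z_{10},z_{11})+\Gamma(f_\wedge-f_A;z_{11},z_{01})+\Gamma(f_\wedge;z_{01},z_{00})=1.
\]
One of the four terms is at least $1/4$. The four models are bounded by $1$ in absolute value. They vanish on $\{\bar u_B\le w\}$, $\{\bar u_A\ge2w\}$, $\{\bar u_B\ge2w\}$ and $\{\bar u_A\le w\}$, respectively.\qed

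\subsection{The attack on a normalized cube}\label{app:core}
Let $Q=[-1,1]^d$, $n=2\lfloor d/4\rfloor$ and $\rho=n/10$. The \emph{neighborhood} of $x\in Q$ is $\{y\in Q:\|y-x\|_1\le\rho\}$. A function is \emph{silent at $x$} if it vanishes on that neighborhood. In this subsection, a network is a function on $Q$ computed by a ReLU network.

\begin{proposition}\label{prop:core}
There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$. Let $\tilde g$ assign a vector in $\R^d$ to each network and each point of $Q$. Suppose it satisfies linearity, dummy, and
\begin{equation}\label{eq:weakQ}
\sum_i\big(\tilde g_i(h,x)-\tilde g_i(h,z)\big)=h(x)-h(z)
\end{equation}
whenever $h$ is constant on the neighborhood of $x$ and on that of $z$. Then there are a feature $i$, points $z,z'\in Q$ with $\|z-z'\|_\infty\le300/\sqrt d$, and a network $F$ silent at $z$, such that
\[
|F|\le1,\qquad|\tilde g_i(F,z)-\tilde g_i(F,z')|\ge1/36.
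\]
The network has $O(d^2)$ units and depth $O(\log d)$. It can be chosen with $O(1)$ units if, in addition,
\begin{equation}\label{eq:tame}
|\tilde g_j(h,x)|\le2\ell\quad\text{for all $j,x,\ell$ and all networks $h$ that are $\ell$-Lipschitz in $y_j$.}
\end{equation}
\end{proposition}

\begin{proof}
We assume throughout that $d$ is sufficiently large. All random objects take finitely many values, so linearity allows expectations to pass through $\tilde g$.

\medskip\noindent\textbf{Step 1: a random walk with drift.}
Choose an integer $M$ such that $\varphi=2\pi/M$ satisfies $K:=\varphi\sqrt n\in[200,201]$. Then $\varphi\le300/\sqrt d\le1$. Let $\cC\subset Q$ be the finite set of points with
\[
(x_{2k-1},x_{2k})=(\cos m_k\varphi,\sin m_k\varphi),\quad m_k\in\mathbb Z,\quad k\le n,\qquad x_j=0\ \text{ for }j>2n.
\]
Every $x\in\cC$ has $\ip xx=n$. A \emph{step} from $x$ produces $x'\in\cC$ by rotating the $n$ pairs through angles $\pm\varphi$, with independent uniform signs. The transition matrix is symmetric, and $\|x-x'\|_\infty\le\varphi$.

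Set $\gamma=1/200$. We claim that, for $x\in\cC$ and $y\in Q$,
\begin{equation}\label{eq:drift}
\ip xy\ge n/4\quad\Longrightarrow\quad\Prob\big(\ip{x-x'}y<1\big)\le\gamma.
\end{equation}
Indeed, $\ip{x-x'}y=(1-\cos\varphi)\ip xy+\sin\varphi\sum_{k\le n}\xi_kb_k$, where the $\xi_k$ are independent signs and $b_k^2\le y_{2k-1}^2+y_{2k}^2\le2$. Since $1-\cos\varphi\ge0.45\varphi^2$, the mean is at least $0.1125K^2\ge1+K^2/10$. The variance is at most $2K^2$. Chebyshev's inequality bounds the probability by $200/K^2\le\gamma$.

\medskip\noindent\textbf{Step 2: the axioms force attribution from a distant slab.}
Put $G_j(h,x)=\tilde g_j(h,x)-\tilde g_j(h,0)$ and $\alpha(t)=\med(n/3,t,2n/3)$. For $x\in\cC$, define the \emph{seeds}
\[
h^{x,j}(y)=\alpha(\ip xy)-\alpha(\ip xy-x_jy_j).
\]
They satisfy $|h^{x,j}|\le1$, and they vanish unless $n/3-1\le\ip xy\le2n/3+1$.

The subtracted term does not depend on $y_j$. The function $\alpha(\ip x\cdot)$ equals $2n/3$ on the neighborhood of $x$ and $n/3$ on the neighborhood of $0$. By linearity, dummy and \eqref{eq:weakQ},
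\[
\sum_{j=1}^dG_j(h^{x,j},x)=\sum_{j=1}^dG_j\big(\alpha(\ip x\cdot),x\big)=\frac n3.
\]
The terms with $j>2n$ are zero. Hence some $i\le2n$ satisfies
\begin{equation}\label{eq:seed}
\E\,G_i(h^{x,i},x)\ge1/6\qquad\text{for $x$ uniform on $\cC$.}
\end{equation}
Fix this $i$ and write $G=G_i$.

\medskip\noindent\textbf{Step 3: splitting the model along the walk.}
For a network $h$ with $|h|\le1$ and a vector $v$ with $\|v\|_\infty\le1$, the \emph{split of $h$ along $v$} is given by
\[
\kappa(y)=\med(0,\ip vy,1),\qquad h^+=\med(-\kappa,h,\kappa),\qquad h^-=h-h^+=\med(h-\kappa,0,h+\kappa).
\]
Both pieces are networks, and
\begin{equation}\label{eq:split}
|h^\pm|\le|h|,\qquad h^+(y)=0\ \text{ if }\ip vy\le0,\qquad h^-(y)=0\ \text{ if }\ip vy\ge1.
\end{equation}
The Lipschitz constant of either piece, in $\ell_\infty$ or in a single variable, is at most the sum of those of $h$ and $\kappa$.

Define a process $(X_t,h_t)$ as follows. Take $X_0$ uniform on $\cC$ and $h_0=h^{X_0,i}$. Given $(X_t,h_t)$, take a fresh step from $X_t$ to $X'_t$ and split $h_t$ along $X_t-X'_t$. Using an independent fair coin, set
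\[
(X_{t+1},h_{t+1})=(X'_t,h_t^+)\quad\text{or}\quad(X_{t+1},h_{t+1})=(X_t,h_t^-).
\]
Both $X_t$ and $X'_t$ are uniform on $\cC$. Given $X_t$, the variables $h_t$ and $X'_t$ are independent.

Let $\tau$ be the least integer with $100^\tau\ge\sqrt n$. We claim that, for $t\le\tau$, $x\in\cC$ and $y\in Q$,
\begin{gather}
h_t(y)\ne0\quad\Longrightarrow\quad n/4\le\ip{X_t}y\le3n/4,\label{eq:support}\\
\Prob\big(h_t(y)\ne0\mid X_t=x\big)\le\gamma^t.\label{eq:thin}
\end{gather}
If $h_t(y)\ne0$, then $h_0(y),\dots,h_t(y)$ are all nonzero. By \eqref{eq:split}, every move of the sample so far has decreased its inner product with $y$. Each decrease is at most $2n\varphi=2K\sqrt n$. Therefore
\[
n/3-1-2K\tau\sqrt n\le\ip{X_t}y\le2n/3+1.
\]
This gives \eqref{eq:support}, because $\tau=O(\log n)$. It follows that $h_t$ is silent at $X_t$, since $\ip{X_t}y\ge n-\rho>3n/4$ on the neighborhood of $X_t$.

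We prove \eqref{eq:thin} by induction; the case $t=0$ is trivial. For the passage to $t+1\le\tau$, we may assume $\ip xy\ge n/4$ by \eqref{eq:support}. By uniformity of $X_t$ and $X'_t$,
\[
\Prob(h_{t+1}(y)\ne0\mid X_{t+1}=x)=\tfrac12\Prob(h_t^+(y)\ne0\mid X'_t=x)+\tfrac12\Prob(h_t^-(y)\ne0\mid X_t=x).
\]
Given $(X_t,X'_t)$, the event $h_t(y)\ne0$ has probability at most $\gamma^t$. By \eqref{eq:split}, the right side is therefore at most
\[
\frac{\gamma^t}2\,\Prob\big(\ip{x-X_t}y<0\mid X'_t=x\big)+\frac{\gamma^t}2\,\Prob\big(\ip{x-X'_t}y<1\mid X_t=x\big).
\]
Given $X'_t=x$, symmetry of the walk shows that $X_t$ is distributed as a step from $x$. Both probabilities are thus at most $\gamma$ by \eqref{eq:drift}, which proves \eqref{eq:thin}.

\medskip\noindent\textbf{Step 4: one short move changes the attribution by a constant.}
A \emph{test} consists of points $z,z'\in Q$ with $\|z-z'\|_\infty\le\varphi$, an integer $0\le t\le\tau$, and a random network $h$ such that:
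\begin{itemize}
\item every realization is silent at $z$ and arises from a seed by at most $\tau+1$ splits;
\item $\Prob(h(y)\ne0)\le\gamma^t$ for every $y\in Q$.
\end{itemize}
Its \emph{value} is $\gamma^{-t}\,|\E[G(h,z)-G(h,z')]|$. We show that some test has value at least $\eta:=1/12$. Suppose that none does.

Let $\Phi_t=2^t\,\E\,G(h_t,X_t)$, so that $\Phi_0\ge1/6$ by \eqref{eq:seed}. Since $h_t=h_t^++h_t^-$,
\begin{equation}\label{eq:telescope}
\Phi_t-\Phi_{t+1}=2^t\,\E\big[G(h_t^+,X_t)-G(h_t^+,X'_t)\big].
\end{equation}
Conditionally on $(X_t,X'_t)=(z,z')$, the network $h_t^+$ forms a test with index $t$. Hence $|\Phi_t-\Phi_{t+1}|\le(2\gamma)^t\eta=100^{-t}\eta$.

To bound $\Phi_\tau$, we move the sample to $0$ along two different routes. Condition on $X_\tau=x$. Write $x=x^A+x^B$, where $x^A$ keeps the first $n$ coordinates and $x^B$ keeps the next $n$. As $n$ is even, these orthogonal vectors each have squared norm $n/2$. Split $h_\tau$ along $v=x^A-x^B$.

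Every point $z$ of the polygonal route $x\to x^B\to0$ satisfies
\[
\ip vz=-\min\{\ip xz,\;n-\ip xz\}.
\]
Suppose $\|y-z\|_1\le\rho$ and $h_\tau(y)\ne0$. By \eqref{eq:support}, the minimum is at least $n/4-\rho$. Hence $\ip vy\le-n/4+2\rho=-n/20$, and $h_\tau^+(y)=0$. Thus $h_\tau^+$ is silent at every point of this route. On the route $x\to x^A\to0$, the same computation gives $\ip vy\ge n/20\ge1$, so $h_\tau^-$ is silent at every point of that route.

Cut each route into at most $2\lceil1/\varphi\rceil$ segments of $\ell_\infty$ length at most $\varphi$. Each segment, together with the corresponding piece of $h_\tau$, is a test with index $\tau$. Since $G(\cdot,0)=0$, telescoping along both routes and averaging over $x$ gives
\[
|\Phi_\tau|\le4\lceil1/\varphi\rceil\,100^{-\tau}\eta\le\frac{4(\sqrt n/200+1)}{\sqrt n}\,\eta\le\frac\eta2.
\]
Altogether, $1/6\le\Phi_0\le(100/99+1/2)\,\eta<1/6$, a contradiction.

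\medskip\noindent\textbf{Step 5: a small network.}
We apply Maurey's sampling argument \cite{pisier} to a test of value at least $1/12$. Write $\theta=\gamma^t$ and $\Delta(h)=\tilde g_i(h,z)-\tilde g_i(h,z')$. We have
\[
\theta^{-1}\le200^\tau\le(100\sqrt n)^{6/5}=O(d^{3/5}).
\]
Every realization of $h$ is $J$-Lipschitz in $\ell_\infty$, where $J=(\tau+3)d$. Take a $\theta/(4J)$-net $N$ of $Q$ in $\ell_\infty$ with $\ln|N|=O(d\log d)$. Let $k=\lceil\theta^{-1}\ln|N|\rceil$, draw independent copies $h^{(1)},\dots,h^{(k)}$ of $h$, and put
\[
F_0=\frac1{\theta k}\sum_{l=1}^kh^{(l)},\qquad S(y)=\#\{l:h^{(l)}(y)\ne0\}.
\]
Then $\E e^{S(y)}\le e^{(e-1)\theta k}$ for each $y$. By Jensen's inequality,
\[
\E\max_{y\in N}S(y)\le\ln|N|+(e-1)\theta k\le e\theta k.
\]
As $F_0$ is $(J/\theta)$-Lipschitz, $\E\sup_Q|F_0|\le e+1/4<3$. On the other hand, $\E|\Delta(F_0)|\ge|\E\Delta(F_0)|\ge1/12$.

Some realization therefore has $|\Delta(F_0)|>\frac1{36}\sup_Q|F_0|$, and in particular is nonzero. Take $F=F_0/\sup_Q|F_0|$. It is silent at $z$ and has depth $O(\tau)$. Counting the units that carry linear forms between layers, it has $O(k\tau^2)=O(d^{8/5}\log^3d)=O(d^2)$ units.

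\medskip\noindent\textbf{Step 6: a constant number of units under \eqref{eq:tame}.}
Every realization of $h_1$ is $2$-Lipschitz in $y_i$. On any line parallel to the $i$-th axis it is piecewise linear, so its derivative is zero at almost every point where it vanishes. By \eqref{eq:thin}, the network $2\,\E[h_1\mid X_1=x]$ is therefore $4\gamma$-Lipschitz in $y_i$.

Now \eqref{eq:tame} gives $|\Phi_1|\le16\gamma<1/12$, so $\Phi_0-\Phi_1\ge1/12$. By \eqref{eq:telescope} with $t=0$, some realization satisfies
\[
\tilde g_i(h_0^+,X_0)-\tilde g_i(h_0^+,X'_0)\ge1/12.
\]
The network $F=h_0^+$ is silent at $X_0$. It is one split of one seed, so it has $O(1)$ units.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Enlarge $d_0$ so that $\rho\ge d/25+300\sqrt d$ for all $d\ge d_0$. This is possible because $\rho\ge d/20-1/5$.

\emph{Dimensions $d<d_0$.} Partition the features into $A$ and $B$, each of size at least $d/3$, and apply Lemma~\ref{lem:loop} with $w=3\sigma$. An $\ell_1$ change of at most $\sigma d$ moves each group mean by at most $w$. So the model vanishes on $B_1(u,\sigma d)$ for every $u$ on the side, and the use of completeness in the lemma is an instance of \eqref{eq:weak}.

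Cut the side into $\lceil9\sigma/\varepsilon\rceil$ equal pieces. Across one of them, some coordinate of $g$ changes by at least
\[
\frac1{4d\lceil9\sigma/\varepsilon\rceil}\ge\frac{\min\{1,\sqrt d\,\varepsilon/\sigma\}}{40\,d_0^{3/2}}.
\]
The explicit models of Appendix~\ref{app:loop} satisfy (i)--(iii).

\emph{Dimensions $d\ge d_0$.} Put $\lambda=50\sigma\le1/2$. Define $\iota:Q\to X$ and $P:\R^d\to Q$ by
\[
\iota(x)=\tfrac12\one+\lambda x,\qquad P_j(u)=\med\big(-1,\,(u_j-\tfrac12)/\lambda,\,1\big).
\]
Fix $b\in C_c^\infty(-\frac12,\frac12)$ with $\|b\|_{L^2}=1$. Let $\Psi(u)=\prod_j\sigma^{-1/2}b(u_j/\sigma)$, so that $\nu=\Psi^2$ is a probability density. Lift a network $h$ on $Q$ to a model on $X$ by
\[
\hat h=h\circ P\quad\text{(ReLU case)},\qquad\hat h=(h\circ P)*\nu*\nu\quad\text{(smooth case)}.
\]
The lift is linear, preserves independence of a feature, and does not increase the supremum norm.

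The values of $\hat h$ on $B_1(\iota(x),\sigma d)$ involve $h\circ P$ only within $\ell_1$ distance $2\sigma d$ of $\iota(x)$. They therefore involve $h$ only within distance $2\sigma d/\lambda=d/25$ of $x$. If $h$ is constant there, then $\hat h$ equals the same constant on $B_1(\iota(x),\sigma d)$. Consequently, \eqref{eq:weak} shows that $\tilde g(h,x)=g(\hat h,\iota(x))$ satisfies the hypotheses of Proposition~\ref{prop:core}.

Take $i,z,z',F$ from the proposition and set $f=\hat F$. Since $\|z-z'\|_1\le300\sqrt d\le\rho-d/25$, the model $f$ vanishes on $B_1(u,\sigma d)$ for every $u$ in the segment $[\iota(z),\iota(z')]$. This segment has $\ell_\infty$ length at most $15000\,\sigma/\sqrt d$. Cut it into $m=\lceil15000\,\sigma/(\sqrt d\,\varepsilon)\rceil$ equal pieces, each of length at most $\varepsilon$. Across one of them, $g_i(f,\cdot)$ changes by at least
\[
\frac1{36m}\ge\frac{\min\{1,\sqrt d\,\varepsilon/\sigma\}}{36\cdot15001}.
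\]
This proves the main assertion and (i).

For (ii), let $h$ be $\ell$-Lipschitz in $y_j$. Both models $\ell P_j\pm\hat h$ are nondecreasing in feature $j$. By monotonicity, their $j$-th attributions at any $u$ are both nonnegative or both nonpositive. With dummy and completeness, this gives
\[
|g_j(\hat h,u)|\le\ell\,|g_j(P_j,u)|=\ell\,|P_j(u)-P_j(a)|\le2\ell.
\]
Thus \eqref{eq:tame} holds, and $F$ can be chosen with $O(1)$ units.

For (iii), the functions $\partial_j\Psi$ are orthogonal in $L^2$, because $\int bb'=0$. For a Euclidean unit vector $v$, Cauchy--Schwarz gives
\[
\|\partial_v\nu\|_{L^1}\le2\|\partial_v\Psi\|_{L^2}=2\|b'\|_{L^2}/\sigma.
\]
Placing a derivative on one copy of $\nu$ gives the gradient bound. Placing one on each copy gives the Hessian bound.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
By \eqref{eq:balls}, Theorem~\ref{thm:upper} and the inequality $\|\delta\|_2\le d^{1/2-1/p}\|\delta\|_p$,
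\[
T(g^\star)\le\min\{2\pi,\;\pi L\varepsilon+2\pi^2\Lambda\}\le20\min\{1,L\varepsilon+\Lambda\}.
\]

Now let $g$ be any admissible method. Apply Theorem~\ref{thm:lower} with the $\ell_\infty$ budget $\varepsilon d^{-1/p}$, and replace the resulting $f$ by $\frac23+\frac13f$. The new model takes values in $[0,1]$. It equals $2/3$ at $x+\delta$ and, by \eqref{eq:balls}, on $B_q(x,r)$. Constants receive zero attribution by dummy, so $T^=(g)\ge\frac c3\min\{1,\Lambda\}$. This settles the case $\Lambda\ge1$.

If $\Lambda<1$, then $\varepsilon<\sigma<1$. For $t\in[0,1]$, let $\psi(t)=\min\{Lt,1\}$ in the ReLU case and $\psi(t)=1-e^{-Lt}$ in the smooth case. Take
\[
f(u)=\tfrac23+\tfrac13\big(\psi(u_1)-\psi(u_2)\big),\qquad x=0,\qquad\delta=(\varepsilon/2,\varepsilon/2,0,\dots,0).
\]
These are feasible in \eqref{eq:problem}, and $f(x+\delta)=f(x)=2/3$. The three axioms force $g_1(f,u)=(\psi(u_1)-\psi(a_1))/3$. Hence
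\[
T^=(g)\ge\psi(\varepsilon/2)/3\ge\min\{1,L\varepsilon\}/8.
\]
Averaging the two lower bounds and decreasing $c$ completes the proof.\qed

\end{document}
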